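\documentclass[11pt,oneside]{article}

\usepackage[utf8]{inputenc}
\usepackage[english]{babel}
\usepackage{amsmath,amsfonts,amsthm,amssymb}
\usepackage{enumitem}
\usepackage{hyperref}
\usepackage[a4paper]{geometry}
\usepackage{setspace}

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{plain}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{corollary}[definition]{Corollary}
\newtheorem{lemma}[definition]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[definition]{Remark}

\newcommand{\bb}[1]{\boldsymbol{#1}}
\newcommand{\x}{{\bb x}}
\newcommand{\y}{{\bb y}}
\newcommand{\h}{{\bb h}}
\newcommand{\kk}{{\bb k}}
\newcommand{\w}{{\bb \omega}}
\newcommand{\G}{{\bb \gamma}}
\newcommand{\0}{{\bb 0}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
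\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\re}{Re}

\allowdisplaybreaks
\title{The Marginal Problem for Pseudo-Variograms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle
\setstretch{1.15}

\begin{abstract}
The direct variograms of a pseudo-variogram cannot be chosen freely, which restricts the margins of multivariate Brown-Resnick processes and Gneiting models. We derive the spectral representation of continuous pseudo-variograms, and show that continuous variograms form the diagonal of a pseudo-variogram if and only if their quadratic parts agree and their spectral measures are at finite Hellinger distance. The same condition decides whether two Gaussian random fields with these variograms have a coupling, Gaussian or not, whose difference is bounded in Zygmund's class $L\sqrt{\log L}$. This order of integrability is sharp. If the condition fails, a stationary difference with heavy tails may still exist. We determine its optimal moment exponent when the quadratic parts vanish and one spectral measure has a density of power order at the origin.
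\end{abstract}

\section{Introduction}

Multivariate geostatistical models are commonly built in two steps. A variogram is first selected for each variable, and the dependence between the variables is specified afterwards. This presupposes that the variograms of the first step belong to some joint model.

Let $\{\bb Z(\x)=(Z_1(\x),\dots,Z_m(\x))^\top,\x\in\RR^d\}$ be an $m$-variate random field. If the variances
\[
\gamma_{ij}(\h)=\tfrac12\Var(Z_i(\x+\h)-Z_j(\x)),\quad \x,\h\in\RR^d,\quad i,j=1,\dots,m,
\]
are finite and free of $\x$, then $\G=(\gamma_{ij})$ is the pseudo-variogram of $\bb Z$ \cite{myers}, and its diagonal entries are the direct variograms. D\"orr and Schlather \cite{ds1} characterized pseudo-variograms by conditional negative definiteness and by a theorem of Schoenberg type. Fields with a restricted range of values are treated in \cite{el}. Pseudo-variograms parametrize multivariate Brown-Resnick processes \cite{genton,oesting} and a number of multivariate covariance models, notably those of Gneiting type \cite{allard,ds1,ds2}.

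Any $m$ covariance functions are the margins of a multivariate one, since the components can be taken independent. The same holds for cross-variograms. For pseudo-variograms, independence is ruled out as soon as one variogram is unbounded, and the components are tied together at large distances \cite{papritz}. The sharpest general restriction that we know of is the inequality
\begin{equation}\label{eq:oesting}
\Big|\sqrt{\gamma_{ii}(\h)}-\sqrt{\gamma_{ij}(\h)}\Big|\le\sqrt{\gamma_{ij}(\0)}
\end{equation}
of Oesting, Schlather and Friederichs \cite{oesting}, see also \cite[Corollary 2.4]{ds1}. It forces $\sqrt{\gamma_{ii}}-\sqrt{\gamma_{jj}}$ to be bounded. In the other direction there are explicit constructions, which typically add bounded terms to a common variogram \cite{allard,oesting}. The criteria in \cite{ds1} test a completely specified matrix, and leave open for which diagonals the remaining entries can be found.

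A second question lies behind this one. A pseudo-variogram requires the differences between components to have finite variance. If there is none with given margins, two Gaussian fields with these variograms might still be joined in a non-Gaussian way such that their difference is stationary. For Brownian motion on the line, this asks for a decomposition into a random walk and a stationary remainder, in the spirit of \cite{bn}, but without linearity or second moments.

This article solves the first problem for all continuous variograms, and shows exactly how much integrability is needed for the second one to have the same answer. Section~\ref{sec:spectral} gives the spectral representation of pseudo-variograms. In Section~\ref{sec:margins}, we characterize their diagonals by a Hellinger distance. It turns out that even uniformly close variograms may fail to occur together. In Section~\ref{sec:couplings}, we prove that non-Gaussian couplings offer nothing new if the difference is bounded in $L\sqrt{\log L}$, and that they do for any smaller order of integrability. In Section~\ref{sec:tails}, we construct couplings with heavy-tailed stationary differences and find their optimal moment exponent, provided that one field behaves like a fractional Brownian field at low frequencies.

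\section{Spectral representation of pseudo-variograms}\label{sec:spectral}

Put $\Omega=\RR^d\setminus\{\0\}$. The continuous variograms on $\RR^d$ are the functions
\begin{equation}\label{eq:lk}
\gamma(\h)=q(\h)+\int_\Omega(1-\cos\ip\h\w)\,d\mu(\w),
\end{equation}
where the quadratic part $q$ is a non-negative quadratic form, and the spectral measure $\mu$ is symmetric with $\int\min(1,\|\w\|^2)\,d\mu<\infty$. Both are unique \cite{bf}. If $W$ has variogram $\gamma$ and $\sum_ka_k=0$, then
\begin{equation}\label{eq:variance}
\Var\sum_ka_kW(\x_k)=-\sum_{k,l}a_ka_l\gamma(\x_k-\x_l)
=2q\Big(\sum_ka_k\x_k\Big)+\int\Big|\sum_ka_ke^{\ii\ip{\x_k}\w}\Big|^2d\mu .
\end{equation}
The letters $c,C$ denote positive constants which may change between occurrences. For the ball $B_r$ of radius $r$ around the origin, we have the elementary bound
\begin{equation}\label{eq:mean}
\frac1{|B_r|}\int_{B_r}(1-\cos\ip\h\w)\,d\h\ge c\min(1,r^2\|\w\|^2).
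\end{equation}

Yaglom \cite{yaglom} extended \eqref{eq:lk} to vector fields with stationary increments. His representation describes the increments of the components, but not the differences between them. Including these leads to the following result.

\begin{theorem}\label{thm:spectral}
A function $\G:\RR^d\to\RR^{m\times m}$ is a continuous pseudo-variogram, if and only if
\begin{equation}\label{eq:spectral}
\gamma_{ij}(\h)=\frac12\|\bb A\h+\bb b_i-\bb b_j\|^2+
\int_\Omega\Big(\frac{f_{ii}+f_{jj}}2-\re\big(e^{\ii\ip\h\w}f_{ij}\big)\Big)\,d\nu(\w).
\end{equation}
Here $\bb A\in\RR^{(d+m)\times d}$, $\bb b_1,\dots,\bb b_m\in\RR^{d+m}$, $\nu$ is a symmetric $\sigma$-finite measure, and $\bb f=(f_{ij})$ is a measurable function with values in the Hermitian positive semi-definite matrices, such that $\bb f(-\w)=\overline{\bb f(\w)}$ and
\begin{equation}\label{eq:integrable}
\int\min(1,\|\w\|^2)f_{ii}\,d\nu<\infty,\qquad
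\int(f_{ii}+f_{jj}-2\re f_{ij})\,d\nu<\infty
\end{equation}
for all $i,j$. The measures $f_{ij}\,d\nu$ are determined by $\G$.
\end{theorem}

\begin{proof}
Let $\G$ be given by \eqref{eq:spectral}, and let $\bb a_i(\w)$ be the $i$th row of $\bb f(\w)^{1/2}$. The integrand equals $\frac12\|e^{\ii\ip\h\w}\bb a_i-\bb a_j\|^2$. By \eqref{eq:integrable},
\[
\Xi_i(\x)=\big(\bb A\x+\bb b_i,\ (e^{\ii\ip\x\cdot}-1)\bb a_i+\bb a_i-\bb a_1\big)
\]
defines a continuous map into $\RR^{d+m}\oplus L^2(\nu;\mathbb C^m)$, regarded as a real Hilbert space, and $\gamma_{ij}(\x-\y)=\frac12\|\Xi_i(\x)-\Xi_j(\y)\|^2$. The centred Gaussian field with covariances $\ip{\Xi_i(\x)}{\Xi_j(\y)}$ thus has pseudo-variogram $\G$.

For the converse, we adapt the classical Hilbert space proof of \eqref{eq:lk}. Let $\bb Z$ have the continuous pseudo-variogram $\G$. We may assume that all differences $Z_i(\x)-Z_j(\y)$ are centred. Their covariances are linear combinations of values of $\G$ and are invariant under translations. Hence the translations induce a strongly continuous unitary group $U_\h=\int e^{\ii\ip\h\w}dE(\w)$ on their closed complex span. With $Y(\h)=Z_1(\h)-Z_1(\0)$ and $v_i=Z_i(\0)-Z_1(\0)$, we have
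\[
Z_i(\h)-Z_j(\0)=Y(\h)+U_\h v_i-v_j,\qquad Y(\h+\kk)=Y(\h)+U_\h Y(\kk).
\]
The map $\h\mapsto E(\{\0\})Y(\h)$ is additive and continuous, hence linear. Its values and the vectors $E(\{\0\})v_i$ span a real space of dimension at most $d+m$. This gives the first term of \eqref{eq:spectral}.

Partition $\Omega$ into countably many Borel sets $\Omega_n$ such that $|e^{\ii\ip{\kk_n}\w}-1|>1$ on $\Omega_n$ for some $\kk_n$. Then $U_{\kk_n}-1$ is invertible on the range of $E(\Omega_n)$. Since $(U_\kk-1)Y(\h)=(U_\h-1)Y(\kk)$, the vector $w_n=(U_{\kk_n}-1)^{-1}E(\Omega_n)Y(\kk_n)$ satisfies $E(\Omega_n)Y(\h)=(U_\h-1)w_n$ for all $\h$. Consequently,
\[
E(\Omega_n)(Z_i(\h)-Z_j(\0))=U_\h w_{ni}-w_{nj},\qquad w_{ni}=w_n+E(\Omega_n)v_i .
\]
Define $F_{ij}=\ip{E(\cdot)w_{ni}}{w_{nj}}$ on $\Omega_n$. Let $\nu$ be the symmetrization of $\sum_iF_{ii}$ and $f_{ij}=dF_{ij}/d\nu$. Summing squared norms over $n$ yields \eqref{eq:spectral}. The integral is unchanged when $\bb f(\w)$ is replaced by $(\bb f(\w)+\overline{\bb f(-\w)})/2$. The first condition in \eqref{eq:integrable} follows from \eqref{eq:mean} by averaging $\gamma_{ii}$ over $B_1$, and the second one from $\gamma_{ij}(\0)<\infty$.

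Finally,
\[
\frac{\gamma_{ij}(\h+\kk)+\gamma_{ij}(\h-\kk)}2-\gamma_{ij}(\h)
=\frac12\|\bb A\kk\|^2+\int_\Omega e^{\ii\ip\h\w}(1-\cos\ip\kk\w)f_{ij}\,d\nu .
\]
For every $\kk$, this is the Fourier transform of a finite measure, which proves uniqueness.
\end{proof}

\section{A characterization of the direct variograms}\label{sec:margins}

From now on, $\gamma_1,\dots,\gamma_m$ are continuous variograms with quadratic parts $q_i$ and spectral measures $\mu_i$.

\begin{definition}
The variograms $\gamma_1,\dots,\gamma_m$ are called compatible, if there is a pseudo-variogram $\G$ with $\gamma_{ii}=\gamma_i$, $i=1,\dots,m$.
\end{definition}

Let $f_i$ be an even density of $\mu_i$ with respect to a common symmetric measure $\nu$, and put
\[
d\eta_{ij}=\big(\sqrt{f_i}-\sqrt{f_j}\big)^2d\nu,\qquad H_{ij}=\tfrac12\eta_{ij}(\Omega)\in[0,\infty].
\]
Neither depends on the choice of $\nu$, and $H_{ij}$ is the squared Hellinger distance of $\mu_i$ and $\mu_j$. Whether it is finite depends only on a neighbourhood of the origin. Note that
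\begin{equation}\label{eq:lecam}
2H_{ij}\le\int\frac{(f_i-f_j)^2}{f_i+f_j}\,d\nu\le4H_{ij}.
\end{equation}
The following way of bounding $H_{12}$ will be used again in Section~\ref{sec:couplings}.

\begin{lemma}\label{lem:riesz}
Assume that for some $K<\infty$ and all finite families $c_k\in\RR$, $\h_k\in\RR^d$,
\begin{equation}\label{eq:dual}
\Big(\sum_kc_k(\gamma_1-\gamma_2)(\h_k)\Big)^2\le K\int T^2\,d(\mu_1+\mu_2),\qquad
T(\w)=\sum_kc_k(1-\cos\ip{\h_k}\w).
\end{equation}
Then $q_1=q_2$ and $2H_{12}\le K$.
\end{lemma}

\begin{proof}
Let $\nu=\mu_1+\mu_2$. By \eqref{eq:dual}, the map $T\mapsto\sum_kc_k(\gamma_1-\gamma_2)(\h_k)$ is a well-defined bounded functional on a subspace of the real even functions in $L^2(\nu)$. Hence there is an even function $\phi$ with $\int\phi^2d\nu\le K$ and
\[
\gamma_1(\h)+\int(1-\cos\ip\h\w)\phi_-\,d\nu=\gamma_2(\h)+\int(1-\cos\ip\h\w)\phi_+\,d\nu .
\]
The measures $\phi_\pm\,d\nu$ integrate $\min(1,\|\w\|^2)$ by the Cauchy-Schwarz inequality. Uniqueness in \eqref{eq:lk} gives $q_1=q_2$ and $f_1-f_2=\phi$. Since $f_1+f_2=1$, the claim follows from \eqref{eq:lecam}.
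\end{proof}

\begin{theorem}\label{thm:margins}
For continuous variograms $\gamma_1,\dots,\gamma_m$ on $\RR^d$, the following are equivalent.
\begin{enumerate}[label=(\alph*)]
\item They are compatible.
\item $q_1=\dots=q_m$, and $H_{ij}<\infty$ for all $i,j$.
\item There is $K<\infty$ such that, for all $i,j$ and all finite families $\x_k\in\RR^d$, $a_k\in\RR$ with $\sum_ka_k=0$,
\[
\Big(\sum_ka_k(\gamma_i-\gamma_j)(\x_k)\Big)^2\le-K\sum_{k,l}a_ka_l(\gamma_i+\gamma_j)(\x_k-\x_l).
\]
\end{enumerate}
In this case, every pseudo-variogram with this diagonal satisfies $\gamma_{ij}(\h)\ge H_{ij}$ for all $\h$. These bounds are attained simultaneously, at $\h=\0$, by the pseudo-variogram
\begin{equation}\label{eq:optimal}
\gamma^\ast_{ij}(\h)=H_{ij}+q_1(\h)+\int(1-\cos\ip\h\w)\sqrt{f_if_j}\,d\nu .
\end{equation}
\end{theorem}

\begin{proof}
Let $\G$ be a pseudo-variogram with diagonal $\gamma_1,\dots,\gamma_m$. It is continuous, since $|\gamma_{ij}(\h)^{1/2}-\gamma_{ij}(\kk)^{1/2}|\le\gamma_i(\h-\kk)^{1/2}$. Comparing \eqref{eq:spectral} for $i=j$ with \eqref{eq:lk} shows that $q_i(\h)=\frac12\|\bb A\h\|^2$ and $d\mu_i=f_{ii}\,d\nu$. As $|f_{ij}|^2\le f_{ii}f_{jj}$, we get $\gamma_{ij}(\h)\ge H_{ij}$, and thus (b).

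If (b) holds, then $f_{ij}=\sqrt{f_if_j}$ satisfies \eqref{eq:integrable}. With $\bb b_i=\0$ and $\frac12\|\bb A\h\|^2=q_1(\h)$, formula \eqref{eq:spectral} becomes \eqref{eq:optimal}, which proves (a). Moreover, for $\sum_ka_k=0$,
\[
\sum_ka_k(\gamma_i-\gamma_j)(\x_k)=-\int\re\Big(\sum_ka_ke^{\ii\ip{\x_k}\w}\Big)(f_i-f_j)\,d\nu .
\]
The Cauchy-Schwarz inequality, \eqref{eq:variance} and \eqref{eq:lecam} give (c) with $K=4\max H_{ij}$.

Finally, apply (c) to the weights $\sum_kc_k(\delta_\0-\frac12\delta_{\h_k}-\frac12\delta_{-\h_k})$. The quadratic term in \eqref{eq:variance} vanishes for them, so that we obtain \eqref{eq:dual} for each pair $i,j$. Lemma~\ref{lem:riesz} yields (b).
\end{proof}

In particular, compatibility is an equivalence relation, and pairwise compatible variograms are jointly compatible. Condition (c) makes no reference to spectra. It says that $\gamma_i-\gamma_j$ lies in the reproducing kernel Hilbert space belonging to the variogram $\gamma_i+\gamma_j$.

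\begin{remark}
For stationary Gaussian sequences, Gray, Neuhoff and Shields \cite{gray} identified the Hellinger distance of the spectral densities as the least root mean square difference under stationary couplings. In that setting the distance is always finite, and the question of existence does not arise. Condition (b) is also familiar from L\'evy processes. It is the condition under which the symmetric processes with characteristic exponents $\gamma_i$ have pairwise non-singular laws on a bounded time interval \cite{newman}. We do not use these results.
\end{remark}

A multivariate Brown-Resnick process with pseudo-variogram $\G$ has the pairwise extremal coefficients $2\Phi(\sqrt{\gamma_{ij}(\h)/2})$, where $\Phi$ is the standard normal distribution function, cf.\ \cite{genton,oesting}. Theorem~\ref{thm:margins} therefore tells which univariate processes with continuous variograms can be its components. Given these, $2\Phi(\sqrt{H_{ij}/2})$ is the strongest possible extremal dependence between them. Likewise, the theorem describes the continuous temporal variograms which can be combined in the Gneiting model of \cite[Corollary 4.2]{ds1}.

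As an example, we consider the unbounded members of the family in \cite{sm}, whose parameters control smoothness, range and growth separately.

\begin{corollary}\label{cor:bridging}
Let $m\ge2$, $0<\alpha<2$, and let $(a_i,c_i)\in(0,2]\times(0,\infty)$, $i=1,\dots,m$, be distinct. The variograms
\[
\gamma_i(\h)=(c_i+\|\h\|^{a_i})^{\alpha/a_i}-c_i^{\alpha/a_i}
\]
are compatible, if and only if $\min_ia_i>\alpha/2$.
\end{corollary}

\begin{proof}
It suffices to treat $m=2$. Say that a continuous function $g$ has order $s\ge0$, if all derivatives of order $k$ are $O(\|\h\|^{s-k})$ at infinity, for every $k\ge0$. A dyadic partition of unity shows that its distributional Fourier transform is a function on $\Omega$ which is $O(\|\w\|^{-d-s})$ near the origin. On $\Omega$, the spectral measure of a variogram is a constant multiple of its Fourier transform. That of $\|\h\|^s$, $0<s<2$, has density $c\|\w\|^{-d-s}$.

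Since $\gamma_i-\|\cdot\|^\alpha$ has order less than $\alpha$, there are Lebesgue densities $f_i\sim c\|\w\|^{-d-\alpha}$. So $H_{12}$ is finite if and only if $(f_1-f_2)^2\|\w\|^{d+\alpha}$ is integrable near the origin. Put $a=\min(a_1,a_2)$ and $s=\max(\alpha-a,0)$. The difference $\gamma_1-\gamma_2$ has order $s$, which gives integrability for $a>\alpha/2$. For $a\le\alpha/2$, the binomial expansion shows that $\gamma_1-\gamma_2$ is a non-zero multiple of $\|\h\|^s$ plus a function of smaller order. The integrand is then comparable to $\|\w\|^{-d-(\alpha-2a)}$, which is not integrable.
\end{proof}

For $\min_ia_i=\alpha/2$, the differences $\sqrt{\gamma_i}-\sqrt{\gamma_j}$ are bounded, so that the condition resulting from \eqref{eq:oesting} is not sufficient. Even a uniform bound on $\gamma_i-\gamma_j$ does not help.

\begin{corollary}
Let $\mu_1$ be infinite and absolutely continuous. For every $\varepsilon>0$, there is a continuous variogram $\gamma_2$ with $\sup|\gamma_1-\gamma_2|\le\varepsilon$ which is not compatible with $\gamma_1$. It can be chosen isotropic if $\gamma_1$ is.
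\end{corollary}

\begin{proof}
Let $f_1$ be the Lebesgue density of $\mu_1$ and
\begin{equation}\label{eq:shell}
S_n=\{\w:2^{-n-1}<\|\w\|\le2^{-n}\},\quad n\ge0 .
\end{equation}
Put $q_2=q_1$, $f_2=f_1\cdot(1+\cos(t_n\|\w\|^2))$ on $S_n$, and $f_2=f_1$ elsewhere. For $g\in L^1(\RR^d)$, the Fourier transform of $g(\w)e^{\pm\ii t\|\w\|^2}$ tends to zero uniformly as $t\to\infty$. Indeed, it is $O(t^{-d/2})$ for Schwartz functions, and these are dense. We can thus choose $t_n$ such that $S_n$ contributes at most $\varepsilon2^{-n-1}$ to $\sup|\gamma_1-\gamma_2|$, and $\int_{S_n}f_1\cos^2(t_n\|\w\|^2)\,d\w\ge\mu_1(S_n)/4$. As $(\sqrt{1+u}-1)^2\ge u^2/6$ for $|u|\le1$, we get $\eta_{12}(S_n)\ge\mu_1(S_n)/24$ and $H_{12}=\infty$.
\end{proof}

\section{Non-Gaussian couplings of Gaussian random fields}\label{sec:couplings}

We now drop the requirement that the difference of two components has a variance.

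\begin{definition}
A coupling of $\gamma_1$ and $\gamma_2$ is a bivariate random field $(W_1,W_2)$ such that each $W_i-W_i(\0)$ is a centred Gaussian field with variogram $\gamma_i$. Its difference is $D=W_1-W_2$. The coupling is called stationary, if the law of $(W_1(\x+\cdot)-W_1(\x),D(\x+\cdot))$ does not depend on $\x$.
\end{definition}

The joint law of a coupling is arbitrary, so that Theorem~\ref{thm:spectral} is not available. Instead, we pair $D$ with Gaussian variables. For a random variable $X$, let $N(X)$ be the supremum of $\EE|X\xi|$ over all standard normal variables $\xi$ on the same probability space.

\begin{lemma}\label{lem:pairing}
If a coupling satisfies $N(D(\x))\le N_0<\infty$ for all $\x$, then $q_1=q_2$ and $H_{12}\le N_0^2$.
\end{lemma}

\begin{proof}
Let $S=W_1+W_2$ and $u(\x,\h)=\EE[D(\x)(S(\x)-S(\x+\h))]$. An increment of $S$ is a sum of two centred Gaussian variables, so $u(\cdot,\h)$ is well-defined and bounded. Factorizing the difference of the squared increments of $W_1$ and $W_2$ gives
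\[
2(\gamma_1-\gamma_2)(\h)=\EE[(D(\x+\h)-D(\x))(S(\x+\h)-S(\x))]=u(\x,\h)+u(\x+\h,-\h).
\]
Let $\mathbb M$ be a translation invariant mean on the space of all bounded functions of $\x\in\RR^d$. It exists because the group is abelian. Then $2(\gamma_1-\gamma_2)(\h)=\mathbb M[u(\cdot,\h)+u(\cdot,-\h)]$, and hence
\[
\sum_kc_k(\gamma_1-\gamma_2)(\h_k)=\mathbb M\,\EE\big[D(\x)(G_1(\x)+G_2(\x))\big],
\]
where
\[
G_i(\x)=\sum_kc_k\big(W_i(\x)-\tfrac12W_i(\x+\h_k)-\tfrac12W_i(\x-\h_k)\big).
\]
By \eqref{eq:variance}, $G_i(\x)$ is centred Gaussian with variance $\int T^2d\mu_i$, with $T$ as in \eqref{eq:dual}. The expectation is therefore bounded in modulus by $N_0(\|T\|_{L^2(\mu_1)}+\|T\|_{L^2(\mu_2)})$. So Lemma~\ref{lem:riesz} applies with $K=2N_0^2$.
\end{proof}

\begin{theorem}\label{thm:zygmund}
\begin{enumerate}[label=(\alph*)]
\item Two continuous variograms are compatible, if and only if they have a coupling with
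\[
\sup_\x\EE\Big[|D(\x)|\sqrt{\log(e+|D(\x)|)}\Big]<\infty .
\]
\item Let $\Theta:[0,\infty)\to[0,\infty)$ be non-decreasing with $\Theta(t)=o(t\sqrt{\log t})$ as $t\to\infty$. Then there are two incompatible continuous variograms on $\RR^d$ which have a stationary coupling with $\EE\,\Theta(|D(\0)|)<\infty$.
\end{enumerate}
\end{theorem}

\begin{remark}
The class $L\sqrt{\log L}$ is the one in Zygmund's theorem on lacunary Fourier coefficients \cite[Chapter XII]{zygmund}, and the example for (b) is modelled on the Riesz products of that theory. We also use Talagrand's inequality \cite{talagrand}: the quadratic Wasserstein distance between a law $P'$ and $P=\mathcal N(\0,M^2I)$ on a Euclidean space satisfies $\mathcal W_2(P',P)^2\le2M^2\KL(P'|P)$, where $\KL$ is the relative entropy. The resulting effect of Gaussian smoothing is studied in detail in \cite{cnw}.
\end{remark}

\begin{proof}[Proof of Theorem \ref{thm:zygmund}]
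(a) For compatible variograms, take a centred Gaussian field with pseudo-variogram \eqref{eq:optimal}. Conversely, we have $ts\le2t\sqrt{\log(e+t)}+se^{s^2/4}$ for $s,t\ge0$, as is seen by distinguishing whether or not $s\le2\sqrt{\log(e+t)}$. Since $\EE|\xi|e^{\xi^2/4}<\infty$, the assumption implies $\sup_\x N(D(\x))<\infty$. Now apply Lemma~\ref{lem:pairing} and Theorem~\ref{thm:margins}.

(b) The function $\chi(t)=1+\sup_{1\le s\le t}\Theta(s)/s$, with $\sup\emptyset=0$, is non-decreasing and $o(\sqrt{\log t})$. Thus $\Psi(t)=\int_0^t\chi(2s)\,ds$ is convex, $t\le\Psi(t)\le t\chi(2t)$, and $\Theta\le\Theta(1)+2\Psi$. The norm $\|X\|_\Psi=\inf\{s>0:\EE\Psi(|X|/s)\le1\}$ satisfies $\|X\|_{L^1}\le\|X\|_\Psi\le C\|X\|_{L^2}$.

Fix $\varepsilon>0$. We first construct a stationary pair of Gaussian processes on the line. Let $Z_j(t)=\xi_j\cos(3^jt)+\xi_j'\sin(3^jt)$, $j=1,\dots,J$, with independent standard normal coefficients. For $A>0$, put
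\[
R=\frac1A\Big(\prod_{j=1}^J\big(1+AJ^{-1/2}Z_j\big)-1\Big)=Z+V,\qquad Z=J^{-1/2}\sum_{j=1}^JZ_j .
\]
The process $V$ is centred. Its frequencies lie in the set $\Gamma$ of sums $\sum e_j3^j$ with $e_j\in\{0,\pm1\}$ and at least two non-zero terms. This set contains neither $0$ nor any $\pm3^j$.

As $J\to\infty$, the variable $R(0)$ is bounded in $L^2$ and converges in law to $(L-1)/A$, where $L=e^{A\xi-A^2/2}$. Since $\Psi(t)=o(t^2)$, we obtain for $A\varepsilon\ge2$
\[
\lim_{J\to\infty}\EE\Psi\Big(\frac{|R(0)|}\varepsilon\Big)
\le\frac{\EE[(L+1)\chi(L+1)]}{A\varepsilon}
\le\frac{2\,\EE\chi(e^{A\xi+A^2/2}+1)}{A\varepsilon}.
\]
The last step uses that weighting with $L$ shifts the mean of $\xi$ by $A$. The right-hand side tends to zero as $A\to\infty$, because $\chi(t)=o(\sqrt{\log t})$. We fix $A$ and then $J$ such that $\|R(0)\|_\Psi\le\varepsilon$.

Next, we hide $V$ in a Gaussian process of large variance. Let $\mathcal E$ be the space of real trigonometric polynomials with frequencies in $\Gamma$, normed by $L^2([0,2\pi],dt/2\pi)$. Let $G$ be a standard Gaussian vector in $\mathcal E$, independent of the $Z_j$. It is a stationary process. We claim that the $\mathcal W_2$-distance between the laws of $MG-V$ and $MG$ tends to zero as $M\to\infty$. By approximation in $L^2$, it is enough to check this for a bounded centred $V$. With an independent copy $V'$, Talagrand's and Jensen's inequalities then bound the squared distance by
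\[
2M^2\log\EE\exp\big(\ip V{V'}/M^2\big)=O(M^{-2}).
\]

Put $Y=Z+MG$, so that $Y-R=MG-V$. For large $M$, there is thus a copy $X$ of $MG$, on an extension of the probability space, with $\EE\|X-(Y-R)\|_{\mathcal E}^2\le\varepsilon^2$. Translate $(X,Y,R)$ by an independent uniform variable on $[0,2\pi)$. This makes the triple stationary, and changes neither the law of $X$ nor that of $(Y,R)$. Now $\|X(0)-Y(0)+R(0)\|_{L^2}\le\varepsilon$, and hence $\|X(0)-Y(0)\|_\Psi\le C\varepsilon$. Both $X$ and $Y$ are centred Gaussian. Their spectral measures agree on $\Gamma$, and that of $Y$ has an additional mass one on $\{\pm3^j\}$.

Finally, take independent pairs $(X_n,Y_n)$, $n\ge1$, of this kind with $\|X_n(0)-Y_n(0)\|_\Psi\le2^{-n}$. With $x_1$ denoting the first coordinate of $\x$, set
\[
W_1(\x)=\sum_n\big(X_n(s_nx_1)-X_n(0)\big),\qquad D(\x)=\sum_n(X_n-Y_n)(s_nx_1),\qquad W_2=W_1-D .
\]
Here $s_n>0$ decreases so fast that different summands have disjoint spectra, and that the second moments of their spectral measures are summable. This is a stationary coupling of two continuous variograms with $\|D(\0)\|_\Psi\le1$. Each $n$ contributes one to $\eta_{12}(\Omega)$, so $H_{12}=\infty$.
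\end{proof}

Bounded moments of any order $p>1$ are thus as restrictive as a Gaussian difference, whereas first moments are not. For $\Theta(t)=t$, part (b) gives a field whose mean absolute differences $\EE|W_i(\x+\h)-W_j(\x)|$ are finite and free of $\x$, although no field with the same direct variograms has a pseudo-variogram.

\section{Stationary differences with heavy tails}\label{sec:tails}

The variograms in Theorem~\ref{thm:zygmund}(b) are artificial. Below the first moment, the phenomenon also occurs for standard models, and it is governed by the rate at which the Hellinger integral diverges. Define
\[
\kappa=\limsup_{r\to\infty}\frac{\log\big(1+\eta_{12}(\{\|\w\|>1/r\})\big)}{\log r}.
\]
Let $p^\ast$ be the supremum of all $p>0$ for which some coupling satisfies $\sup_\x\EE|D(\x)|^p<\infty$, with $p^\ast=0$ if there is no such $p$.

\begin{theorem}\label{thm:tails}
Let $\gamma_1,\gamma_2$ be continuous variograms with $q_1=q_2=0$. Assume that, near the origin, $\mu_1$ has a Lebesgue density between two positive multiples of $\|\w\|^{-d-\alpha}$, where $0<\alpha<2$. Then
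\[
p^\ast=\begin{cases}\infty,&H_{12}<\infty,\\ \max(1-\kappa/\alpha,\,0),&H_{12}=\infty.\end{cases}
\]
For each $0<p<p^\ast$, there is a stationary coupling with $\EE|D(\0)|^p<\infty$.
\end{theorem}

The measure $\mu_2$ is arbitrary and may have gaps or singular parts. To construct the coupling, we do not perturb each scale of $W_1$ slightly everywhere, as a Gaussian coupling would. We change it substantially on a sparse random set and keep it elsewhere.

Fix $0<p\le1$. For spectral measures $\mu,\mu'$, let $W,W'$ denote the corresponding centred Gaussian fields without quadratic part which vanish at the origin. Put
\[
\rho(\mu,\mu')=\sup_{\Lambda}\ \inf\ \max_{\x\in\Lambda}\EE|W(\x)-W'(\x)|^p ,
\]
where $\Lambda\subset\RR^d$ is finite, and the infimum runs over all joint laws of $W|_\Lambda$ and $W'|_\Lambda$.

\begin{lemma}\label{lem:rho}
\begin{enumerate}[label=(\alph*)]
\item The function $\rho$ satisfies the triangle inequality, and is lower semicontinuous under pointwise convergence of the variograms.
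\item $\rho(\sum\mu_n,\sum\mu_n')\le\sum\rho(\mu_n,\mu_n')$, whenever both sums are spectral measures.
\item $\rho(t\mu,t\mu')=t^{p/2}\rho(\mu,\mu')$ for $t>0$, and $\rho$ is invariant under dilations of $\Omega$. If $\lambda$ is finite, then $\rho(\mu,\mu+\lambda)<\infty$.
\item If $\rho(\mu,\mu')<\infty$, there is a stationary coupling with $\EE|D(\0)|^p<\infty$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $|s+t|^p\le|s|^p+|t|^p$. Gluing two joint laws along their common margin gives the triangle inequality, and adding independent pairs gives (b) for finite sums. Gaussian vectors with converging covariance matrices can be realized so as to converge in $L^2$. This gives the semicontinuity, and with it (b) for series. Part (c) follows by scaling, and by adding an independent field of bounded variance.

For (d), consider the laws of pairs $(W,D)$ of fields on $\RR^d$ such that $W$ is as above, $W-D+D(\0)$ has the law of $W'$, and $\EE|D(\x)|^p\le\rho(\mu,\mu')+1$ for all $\x$. They form a convex set, which is compact for weak convergence of the finite-dimensional distributions by the theorems of Prokhorov and Tychonoff. It is non-empty, since it contains a cluster point of nearly optimal pairs on the finite sets $\Lambda$, extended by zero. The maps $(W,D)\mapsto(W(\x+\cdot)-W(\x),D(\x+\cdot))$ act on it continuously and affinely, and they commute. The Markov-Kakutani theorem provides a common fixed point. Take $W_1=W$ and $W_2=W-D$.
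\end{proof}

The next lemma treats a single scale. It rests on Marton's inequality \cite{marton}, see also \cite[Chapter 8]{blm}: if $P$ is a product probability measure on a product of $n$ Polish spaces, then any law $P'$ can be coupled with $P$ such that the expected number of differing coordinates is at most $\sqrt{n\KL(P'|P)/2}$.

We fix a smooth even probability density $\psi$ with support in $B_1$. Its Fourier transform satisfies $\hat\psi\ge\cos1$ on $B_1$. The moving average $\psi\ast\xi$ of white noise $\xi$ has the spectral measure $d\beta=(2\pi)^{-d}\hat\psi^2\,d\w$.

\begin{lemma}\label{lem:scale}
Let $d\lambda=u\,d\w+d\lambda'$, where the even function $u\ge0$ and the symmetric measure $\lambda'$ are carried by $B_1\setminus\{\0\}$, and $\int u^2d\w+\lambda'(\Omega)\le\varepsilon^2\le1$. Then, for $0<\delta<1$,
\[
\rho(\beta,\beta+\lambda)\le C\varepsilon^{1-\delta},
\]
with $C$ depending only on $d,\psi,p$ and $\delta$.
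\end{lemma}

\begin{proof}
Let $\zeta,\zeta'$ be centred stationary Gaussian fields with spectral measures $\hat\psi^{-2}u\,d\w$ and $\hat\psi^{-2}d\lambda'$, independent of each other and of $\xi$. Then $U=\psi\ast\xi$ and $U'=\psi\ast(\xi+\zeta+\zeta')$ have spectral measures $\beta$ and $\beta+\lambda$.

Divide $Q=[0,\ell)^d$, $\ell\in\mathbb N$, into unit cubes, and describe a noise by its coefficients in an orthonormal basis of $L^2$ of each cube. The law $P$ of $\xi$ on $Q$ is a product over the $\ell^d$ cubes. Let $P'$ be the law of $\xi+\zeta+\zeta'$. Given $\zeta'$, this noise is Gaussian with mean $\zeta'$ and covariance $I+K$, where $K$ is the covariance operator of $\zeta$ on $L^2(Q)$. Let $k_j\ge0$ be the eigenvalues of $K$. Convexity of the relative entropy and Plancherel's theorem give
\begin{align*}
\KL(P'|P)&\le\frac12\EE\|\zeta'\|_{L^2(Q)}^2+\frac12\sum_j\big(k_j-\log(1+k_j)\big)\\
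&\le\frac12\EE\|\zeta'\|_{L^2(Q)}^2+\frac14\|K\|_{\mathrm{HS}}^2\le C\ell^d\varepsilon^2 .
\end{align*}
By Marton's inequality, the two noises can be coupled anew such that, on average, they differ on at most $C\ell^d\varepsilon$ cubes. Compute $U$ and $U'$ from these coupled noises.

Let $\Lambda\ni\0$ be finite. For large $\ell$, at least $\ell^d/2$ vectors $\bb\tau\in\mathbb Z^d$ satisfy $\bb\tau+\Lambda+B_1\subset Q$. Choose one of them uniformly and independently. By stationarity, the translation by $\bb\tau$ changes neither of the two marginal laws on $\Lambda$. Each value of a moving average involves at most $3^d$ cubes. For fixed $\x$, each cube is involved for at most $3^d$ values of $\bb\tau$. Therefore,
\[
\PP\big(U(\x+\bb\tau)\ne U'(\x+\bb\tau)\big)\le C\varepsilon,\quad\x\in\Lambda .
\]
Both variables are centred Gaussian with bounded variance, so H\"older's inequality yields $\EE|U(\x+\bb\tau)-U'(\x+\bb\tau)|^p\le C\varepsilon^{1-\delta}$. Subtracting the values at $\x=\0$ at most doubles this bound.
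\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:tails}]
If $H_{12}<\infty$, a centred Gaussian field with pseudo-variogram \eqref{eq:optimal} is a stationary coupling with all moments. So let $H_{12}=\infty$. After a dilation, the assumption on $\mu_1$ holds on $B_1$.

We begin with the upper bound. Suppose that $\sup_\x\EE|D(\x)|^p<\infty$. Then $p\le1$ by Theorem~\ref{thm:zygmund}(a). Let $r\ge1$ and $\|\h\|\le r$. The fields $W_i^\h=W_i(\cdot+\h)-W_i$ form a coupling for the spectral measures $2(1-\cos\ip\h\w)\,d\mu_i$. Its difference $D^\h$ satisfies $\EE|D^\h(\x)|^p\le C$. The assumption on $\mu_1$ gives $\gamma_1(\h)\le Cr^\alpha$. Comparing the $p$th moments of the Gaussian variables $W_1^\h(\x)$ and $W_2^\h(\x)$ shows that $\gamma_2(\h)\le Cr^\alpha$ as well.

Let $\delta>0$, and let $\xi$ be any standard normal variable. The event that $|\xi|\le r^\delta$ and $|D^\h(\x)|\le r^{\alpha/2+\delta}$ fails with probability at most $C\exp(-cr^{2\delta})$. Using the $p$th moment on this event, and H\"older's inequality on its complement, we find
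\[
\EE|D^\h(\x)\xi|\le Cr^{\delta}r^{(\alpha/2+\delta)(1-p)}+Cr^{\alpha/2}\exp(-cr^{2\delta})\le Cr^{\alpha(1-p)/2+2\delta}.
\]
Lemma~\ref{lem:pairing}, applied to $(W_1^\h,W_2^\h)$, now gives
\[
\int(1-\cos\ip\h\w)\,d\eta_{12}\le Cr^{\alpha(1-p)+4\delta}.
\]
Average over $\h\in B_r$, use \eqref{eq:mean}, and let $\delta\to0$. It follows that $\kappa\le\alpha(1-p)$.

For the lower bound, let $0<p<1-\kappa/\alpha$. Choose $\kappa'>\kappa$ and $\delta\in(0,1)$ with $\alpha p<(1-\delta)(\alpha-\kappa')$. Let $\lambda$ be either of the measures $(\mu_1-\mu_2)_\pm$. We first show that
\begin{equation}\label{eq:add}
\rho(\mu_1,\mu_1+\lambda)<\infty .
\end{equation}

Split $\lambda$ on $B_1$ according to whether $f_2\le4f_1$ or not. In the first case $(f_1-f_2)^2\le9f_1(\sqrt{f_1}-\sqrt{f_2})^2$, and in the second case $|f_1-f_2|\le4(\sqrt{f_1}-\sqrt{f_2})^2$. Hence $d\lambda=g\,d\w+d\lambda'$ on $B_1$, where, on the shells \eqref{eq:shell},
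\begin{equation}\label{eq:split}
\int_{S_n}g^2\,d\w\le C2^{(d+\alpha)n}\eta_{12}(S_n),\qquad\lambda'(S_n)\le4\eta_{12}(S_n).
\end{equation}

For a measure $\mu$, let $\mu^{[n]}$ be $c_02^{\alpha n}$ times its image under $\w\mapsto2^{-n}\w$. The measure $\beta^\ast=\sum_{n\ge0}\beta^{[n]}$ has the density
\[
c_0(2\pi)^{-d}\sum_{n\ge0}2^{(d+\alpha)n}\hat\psi(2^n\w)^2\le Cc_0\|\w\|^{-d-\alpha}.
\]
We choose $c_0>0$ such that $\beta^\ast\le\mu_1$ on $B_1$. Write $\lambda|_{S_n}=\lambda_n^{[n]}$. By \eqref{eq:split} and $\eta_{12}(S_n)\le C2^{\kappa'n}$, Lemma~\ref{lem:scale} applies to $\lambda_n$ for all large $n$, with $\varepsilon^2=C2^{-(\alpha-\kappa')n}$. Lemma~\ref{lem:rho}(c) then gives
\[
\rho\big(\beta^{[n]},\beta^{[n]}+\lambda|_{S_n}\big)\le C\,2^{\alpha pn/2}\,2^{-(1-\delta)(\alpha-\kappa')n/2},
\]
which is summable. The remaining part of $\lambda$ is finite, so $\rho(\beta^\ast,\beta^\ast+\lambda)<\infty$. Let $\beta'$ be the restriction of $\beta^\ast$ to the complement of $B_1$, a finite measure. Adding $\mu_1+\beta'-\beta^\ast\ge0$ to both arguments gives $\rho(\mu_1+\beta',\mu_1+\beta'+\lambda)<\infty$. By Lemma~\ref{lem:rho}(a) and (c), we may remove $\beta'$, and \eqref{eq:add} follows.

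Both $2\mu_1$ and $\mu_1+\mu_2$ are of the form $\mu_1+\lambda+\min(\mu_1,\mu_2)$. Thus \eqref{eq:add} implies $\rho_0=\rho(2\mu_1,\mu_1+\mu_2)<\infty$. It remains to get rid of the common summand $\mu_1$. Put $\mu^{(k)}=2^{-k}\mu_1+(1-2^{-k})\mu_2$, $k\ge0$. Then
\begin{align*}
\mu^{(k)}&=2^{-k-1}\cdot2\mu_1+(1-2^{-k})\mu_2,\\
\mu^{(k+1)}&=2^{-k-1}(\mu_1+\mu_2)+(1-2^{-k})\mu_2,
\end{align*}
so that $\rho(\mu^{(k)},\mu^{(k+1)})\le2^{-(k+1)p/2}\rho_0$. These bounds are summable, and the variograms of $\mu^{(k)}$ converge to $\gamma_2$. By Lemma~\ref{lem:rho}(a), $\rho(\mu_1,\mu_2)<\infty$, and Lemma~\ref{lem:rho}(d) completes the proof.
\end{proof}

\begin{corollary}
Let $\gamma_1(\h)=\|\h\|^\alpha$ and $\gamma_2(\h)=\|\h\|^\alpha+\|\h\|^s$ with $0<s<\alpha<2$. These variograms always have a stationary coupling. They are compatible, if and only if $s<\alpha/2$. For $s\ge\alpha/2$, we have $p^\ast=2(\alpha-s)/\alpha$.
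\end{corollary}

\begin{proof}
Near the origin, the density of $\eta_{12}$ is comparable to $\|\w\|^{-d-(2s-\alpha)}$. So $H_{12}$ is finite exactly for $s<\alpha/2$, and $\kappa=2s-\alpha$ otherwise.
\end{proof}

The sum of two independent fractional Brownian fields is therefore, in law, the one with the larger exponent plus a stationary field. For $s\ge\alpha/2$, this remainder cannot have a finite variance. In the same way, an incompatible pair from Corollary~\ref{cor:bridging} has $p^\ast=2\min(a_1,a_2)/\alpha$. Theorem~\ref{thm:tails} does not decide whether the order $p^\ast$ itself is attained, nor whether a stationary coupling without any moments exists in the boundary case $\kappa=\alpha$.

\begin{thebibliography}{99}

\bibitem{allard}
{\sc Allard, D., Clarotto, L. and Emery, X.}
(2022). Fully nonseparable Gneiting covariance functions for multivariate space-time data. \emph{Spat. Stat.} {\bf 52,} 100706.

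\bibitem{bf}
{\sc Berg, C. and Forst, G.}
(1975). \emph{Potential Theory on Locally Compact Abelian Groups}, Springer, Berlin.

\bibitem{bn}
{\sc Beveridge, S. and Nelson, C. R.}
(1981). A new approach to decomposition of economic time series into permanent and transitory components with particular attention to measurement of the `business cycle'. \emph{J. Monetary Econ.} {\bf 7,} 151--174.

\bibitem{blm}
{\sc Boucheron, S., Lugosi, G. and Massart, P.}
(2013). \emph{Concentration Inequalities}, Oxford University Press, Oxford.

\bibitem{cnw}
{\sc Chen, H.-B. and Niles-Weed, J.}
(2022). Asymptotics of smoothed Wasserstein distances. \emph{Potential Anal.} {\bf 56,} 571--595.

\bibitem{ds1}
{\sc D\"orr, C. and Schlather, M.}
(2021). Characterization theorems for pseudo-variograms. \emph{arXiv:2112.02595}.

\bibitem{ds2}
{\sc D\"orr, C. and Schlather, M.}
(2023). Covariance models for multivariate random fields resulting from pseudo cross-variograms. \emph{J. Multivariate Anal.} {\bf 197,} 105199.

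\bibitem{el}
{\sc Emery, X. and Lantu\'ejoul, C.}
(2026). On the compatibility between the spatial moments and the codomain of a real random field. \emph{arXiv:2602.03740}.

\bibitem{genton}
{\sc Genton, M. G., Padoan, S. A. and Sang, H.}
(2015). Multivariate max-stable spatial processes. \emph{Biometrika} {\bf 102,} 215--230.

\bibitem{gray}
{\sc Gray, R. M., Neuhoff, D. L. and Shields, P. C.}
(1975). A generalization of Ornstein's $\bar d$ distance with applications to information theory. \emph{Ann. Probab.} {\bf 3,} 315--328.

\bibitem{marton}
{\sc Marton, K.}
(1986). A simple proof of the blowing-up lemma. \emph{IEEE Trans. Inform. Theory} {\bf 32,} 445--446.

\bibitem{myers}
{\sc Myers, D. E.}
(1991). Pseudo-cross variograms, positive-definiteness, and cokriging. \emph{Math. Geol.} {\bf 23,} 805--816.

\bibitem{newman}
{\sc Newman, C. M.}
(1972). The inner product of path space measures corresponding to random processes with independent increments. \emph{Bull. Amer. Math. Soc.} {\bf 78,} 268--271.

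\bibitem{oesting}
{\sc Oesting, M., Schlather, M. and Friederichs, P.}
(2017). Statistical post-processing of forecasts for extremes using bivariate Brown-Resnick processes with an application to wind gusts. \emph{Extremes} {\bf 20,} 309--332.

\bibitem{papritz}
{\sc Papritz, A., K\"unsch, H. R. and Webster, R.}
(1993). On the pseudo cross-variogram. \emph{Math. Geol.} {\bf 25,} 1015--1026.

\bibitem{sm}
{\sc Schlather, M. and Moreva, O.}
(2017). A parametric model bridging between bounded and unbounded variograms. \emph{Stat} {\bf 6,} 47--52.

\bibitem{talagrand}
{\sc Talagrand, M.}
(1996). Transportation cost for Gaussian and other product measures. \emph{Geom. Funct. Anal.} {\bf 6,} 587--600.

\bibitem{yaglom}
{\sc Yaglom, A. M.}
(1957). Some classes of random fields in $n$-dimensional space, related to stationary random processes. \emph{Theory Probab. Appl.} {\bf 2,} 273--320.

\bibitem{zygmund}
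{\sc Zygmund, A.}
(1959). \emph{Trigonometric Series}, 2nd edn. Cambridge University Press, Cambridge.

\end{thebibliography}
\end{document}
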